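# Capped Sequential Lasso for Ultra-High Dimensional Generalized Linear Models: Optimal Selection Consistency with Unbounded Means

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the sequential lasso for a generalized linear model selects all relevant features before any irrelevant one. We cap the curvature of the likelihood at a level chosen from the data, which leaves the linear and logistic paths unchanged. For Gaussian relevant features and an irrepresentable design, we prove selection consistency under a condition on the truncated Fisher information. In the linear, logistic and Poisson models the coefficient norm is unrestricted, and $\ln p$ may be a small multiple of $n$. A lower bound for all selectors shows that the condition is optimal over a wide range. For Poisson regression with diverging coefficient norm, we determine the minimax signal strength and find a phase transition. For large norms the uncapped procedure fails at its first step.

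**Keywords** Generalized linear model, minimax threshold, Poisson regression, selection consistency, sequential lasso, truncated Fisher information.

## 1 Introduction

In many regression problems the number $p$ of features far exceeds the sample size $n$, and the aim is to find the few that affect the response. We observe independent pairs $(x_i,y_i)$, $1\le i\le n$, from a generalized linear model (GLM). Given $x_i\in\mathbb R^p$, the response has density

$$\exp\{y\eta_i-b(\eta_i)\},\qquad \eta_i=x_i^{\mathrm T}\beta, \tag{1}$$

with respect to a fixed nondegenerate measure, where $b$ is finite on $\mathbb R$. Write $v=b''$, and let $X_j$ be the $j$th column of the design matrix $X$. Let $S$ be the support of $\beta$, let $s=|S|\ge1$, and let $0<\theta\le\min_{j\in S}|\beta_j|$.

Zhang, Wang, Zhang and Zhang [1] extended the sequential lasso of Luo and Chen [2] to (1). Their procedure produces nested sets $T_1\subset T_2\subset\cdots$ and is stopped by the extended BIC (EBIC) [3]. Their main result, Theorem 3.2, states that some $T_h$ equals $S$ with probability tending to one. It concerns a fixed design with $\ln p=o(n^\kappa)$, $\kappa<1/2$, and has three conditions:

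- C1 says that a relevant feature wins the comparison at every submodel of $S$.
- C2 says that $\theta\gtrsim n^{-\tau_1}$. The admissible range of $\tau_1$ is not identified.
- C3 bounds the information matrices above and below.

The analysis of the stopping rule also assumes bounded means. Yet in the Poisson experiment S2 of [1], the variance $\sigma^2$ of $\eta_i$ exceeds $2\ln n$, so a few counts dominate the likelihood.

For least squares, the sequential lasso is a form of orthogonal matching pursuit, whose consistency is studied in [4–7]. Logistic matching pursuit is treated in [8]. Other greedy methods for GLMs appear in [9, 10]; the sub-Gaussian assumption of [10] excludes Poisson responses.

The strongest selection results that we know to cover Poisson responses are the following. Neykov, Liu and Cai [11] obtain the optimal order of sample size for irrepresentable Gaussian designs when $\sigma$ is fixed. Lee, Chae and Martin [12] prove Bayesian selection consistency when $s^3\ln p=o(n)$. Li and Lu [13] require $n\theta^2\gtrsim\ln p$ and need no irrepresentable condition. They cover sub-Gaussian Poisson designs with bounded $\|\beta\|_2$, for example when $s\le\ln p$ and $s^2(\ln p)^2=o(n)$. Lerasle and Roche [14] study the effect of signal strength on the unpenalized Poisson estimator under Gaussian design. We know of no result that determines the Poisson selection threshold as $\sigma\to\infty$.

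We propose a capped sequential lasso (CSLasso). For Gaussian relevant features and $s\theta^2\le1$, we show that it reaches $S$ in $s$ steps and stops there whenever

$$\mathcal J:=n\,E\min\{\theta^2v(\eta),\,1/s\}\ \ge\ C\ln p. \tag{2}$$

Conditions C1 and C3 are replaced by conditions on the features that involve neither the link nor the values of the nonzero coefficients. For independent standard Gaussian features, every consistent selector needs

$$\frac ns\,E\ln\{1+s\theta^2v(\eta)\}\ \ge\ c\ln(p/s).$$

For Poisson regression with $\ln p=n^\kappa$, $s=n^\omega$ and $\sigma^2=2\nu\ln n$, these bounds give the critical value of $\tau_1$:

$$\tau^*=\begin{cases}(1-\kappa+\nu)/2,&\nu\le1-\kappa-\omega,\\[2pt] \omega/2+\sqrt{\nu(1-\kappa-\omega)},&\nu\ge1-\kappa-\omega.\end{cases} \tag{3}$$

Thus coefficients polynomially smaller than $n^{-1/2}$ can be found when $\nu$ is large. Below the transition we also obtain the exact constant in the threshold. Above it, the ordinary Fisher information gives the wrong exponent.

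Section 2 defines the procedure. Section 3 proves the upper and lower bounds, together with a version for fixed designs. Section 4 treats the three models considered in [1], and Section 5 concludes.

## 2 Feature Screening Procedure

Throughout, we assume that for some $L\ge1$,

$$|b'''|\le Lb''\quad\text{on }\mathbb R. \tag{4}$$

This is the self-concordance condition of Bach [15]. It holds in the linear, logistic and Poisson models.

Let $V(\mu)=v((b')^{-1}(\mu))$ be the variance as a function of the mean. For a cap $K\ge1$, define

$$g_K(y)=b'(0)+\int_{b'(0)}^y\min\{1,K/V(\mu)\}\,d\mu,\qquad B_K'(\eta)=E_\eta\, g_K(Y),\qquad B_K(0)=b(0).$$

The capped log-likelihood is

$$l_K(\gamma)=\sum_{i=1}^n\{g_K(y_i)x_i^{\mathrm T}\gamma-B_K(x_i^{\mathrm T}\gamma)\}.$$

It is concave because $B_K''=\mathrm{Cov}_\eta(g_K(Y),Y)>0$, and its score has mean zero at $\beta$. If $v\le K$, it is the ordinary log-likelihood. For Poisson responses, $g_K(y)=y$ when $y\le K$, and $g_K(y)=K+K\ln(y/K)$ otherwise. Transforming the response and recentering it under the model is a device from robust regression; see, for example, [16].

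**Proposition 2.1** *Put $w=\min\{v(\eta),K\}$ and $e=g_K(Y)-B_K'(\eta)$. There are $c,C>0$, depending only on $L$, such that for all $\eta$ and $K\ge1$,*

$$|B_K''(\eta)-w|\le CK^{-1/2}w,\qquad E_\eta e^2\le(1+CK^{-1/2})w,\qquad E_\eta e^4\le CKw,$$

*and $E_\eta\exp(te)\le\exp(Cwt^2)$ for $|t|\le cK^{-1/2}$.*

*Proof* Write $\mu=b'(\eta)$, $v=v(\eta)$, $U=Y-\mu$ and $g=g_K$. By (4),

$$\ln E\exp(tU)\le \tfrac12\exp(L)\,vt^2,\qquad |t|\le1. \tag{5}$$

Hence $EU^4\le C(v+v^2)$, and $EU^6\le Cv^3$ if $v\ge1$. Also $|V'|\le L$, so $|g''|\le LKV^{-2}1\{V>K\}$ almost everywhere. Write

$$g(Y)=g(\mu)+(w/v)U+Q.$$

If $v\le K$, then $|Q|\le LU^2/(2K)$, and so $EQ^2\le Cv/K$.

Suppose that $v>K$. If $|U|\le v/(2L)$, then $V\ge v/2$ between $\mu$ and $Y$, and so $|Q|\le2LKU^2/v^2$. Otherwise $|Q|\le|U|\le4L^2|U|^3/v^2$. Hence $EQ^2\le C(K^2/v^2+1/v)\le CK/v$.

In both cases $EQ^2\le Cw^2/(vK)$. The first two claims follow from $B_K''=w+E(QU)$ and $(Ee^2)^{1/2}\le w/\sqrt v+(EQ^2)^{1/2}$.

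For the exponential bound with $v\le K$, let $Y'$ be an independent copy of $Y$. Since $g$ is 1-Lipschitz, Jensen's inequality gives $E\exp(te)\le E\cosh\{t(Y-Y')\}$, and (5) applies. For $v>K$,

$$|g(Y)-g(\mu)|\le2K|U|/v+|U|\,1\{|U|>v/(2L)\}.$$

By (5), the first term has subexponential norm at most $CK/\sqrt v\le C\sqrt K$. Chernoff's bound gives $P(|U|>u)\le2\exp(-cu)$ for $u\ge v/(2L)$, so the second term has subexponential norm at most $C$. The centered variable $e$ therefore has subexponential norm at most $C\sqrt w$, which gives the bound.

Finally, apply $t^4Ee^4/24\le E\cosh(te)-1$ with $t=cK^{-1/2}$. ∎

Let $\widehat\beta_{T,K}$ maximize $l_K$ among vectors supported on $T$, and put

$$\rho_{T,K}=g_K(y)-B_K'(X\widehat\beta_{T,K})\in\mathbb R^n.$$

Then $X_j^{\mathrm T}\rho_{T,K}=0$ for $j\in T$. Following [1, Equation (5)], consider $l_K(\gamma)-t\sum_{j\notin T}|\gamma_j|$. By the Karush–Kuhn–Tucker conditions, the first feature to enter as $t$ decreases maximizes $|X_j^{\mathrm T}\rho_{T,K}|$. We use this rule directly, without the curvature rescaling in [1, Proposition 2.2].

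To compare different caps, we normalize the scores as in [7]. Let $\mathcal K=\{2,4,\dots,2^G\}$, where $G\to\infty$ and $G\le n$, and define

$$Z_j(T)=\max_{K\in\mathcal K}\frac{|X_j^{\mathrm T}\rho_{T,K}|}{\|\rho_{T,K}\|},\qquad \ell_n=\sqrt{2\ln p+4\ln n}.$$

Here $\|\cdot\|$ is the Euclidean norm. A ratio is taken to be zero if the maximizer does not exist or the residual vanishes. The CSLasso is as follows.

**Step 0** Start with $T=\emptyset$.

**Step 1** Stop and return $T$ if $Z_j(T)\le\ell_n$ for all $j\notin T$.

**Step 2** Otherwise add to $T$ the smallest index $j\notin T$ that maximizes $Z_j(T)$, and return to Step 1.

Let $T_h$ be the set after $h$ additions. Step 1 is a score analogue of EBIC stopping, with a charge of $\ell_n^2$ for each feature. The procedure does not use $s$, $\theta$ or $\sigma$, and $G=\lceil\ln^2n\rceil$ suffices whenever $\theta\ge n^{-O(1)}$. When $v\le2$, all caps give the same likelihood, and the path is that of the ordinary sequential lasso.

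## 3 Theoretical Properties

Let $p\ge n\to\infty$. The family (1) is fixed, while $\beta$ and the design may change with $n$. "With high probability" means with probability tending to one. In addition to (4), we use the following conditions, with fixed $\lambda>0$, $0\le a<1$ and $\sigma_0\ge1$.

**A1** The pairs are identically distributed, $x_S\sim N(0,\Sigma)$ and $\lambda_{\min}(\Sigma)\ge\lambda$. Thus $\eta\sim N(0,\sigma^2)$ with $\sigma^2=\beta_S^{\mathrm T}\Sigma\beta_S$.

**A2** Each irrelevant feature has the form $a_j^{\mathrm T}x_S+\xi_j$, where $\|a_j\|_1\le a$ and $E\{\exp(t\xi_j)\mid x_S\}\le\exp(t^2/2)$ for all $t$.

**A3** Either $v$ is log-concave, or $\sigma\le\sigma_0$.

For standardized jointly Gaussian features, A2 is the usual irrepresentable condition. A condition of this kind is needed for a greedy path to avoid false entries for every $\beta$, even in the noiseless linear model [4]. Condition A2 also permits discrete and mutually dependent irrelevant features. The function $v$ is log-concave in the linear, logistic and Poisson models, so A3 does not restrict $\sigma$ in these models.

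The truncated Fisher information is

$$I(K)=nE\min\{v(\eta),K\}.$$

It is nondecreasing in $K$, and $I(K)/K$ is nonincreasing.

**Notation.** In the next three propositions, A1 and A3 hold and all features and coefficients are restricted to $S$. We omit $K$ from the notation and write $w=\min\{v(\eta),K\}$, $m=Ew$ and $I=nm$. Put $u=\Sigma^{1/2}\beta/\sigma$, and decompose

$$\Sigma^{-1/2}x=zu+\zeta,\qquad \Sigma^{1/2}h=h_\parallel u+h_\perp,\qquad \zeta,h_\perp\in u^\perp.$$

Then $\eta=\sigma z$, and $\zeta$ is standard Gaussian in $u^\perp$ and independent of $(z,y)$. Define

$$\tau^2=E(wz^2)/m,\qquad |h|_*^2=E\{w(x^{\mathrm T}h)^2\}/m=\tau^2h_\parallel^2+\|h_\perp\|^2.$$

Constants $c,C$ depend only on $b,\lambda,\sigma_0$. Constants $c_\delta,C_\delta$ may also depend on the number $\delta$ introduced below.

**Proposition 3.1** *For all $K\ge1$ and $h\in\mathbb R^S$,*

$$E\{w(x^{\mathrm T}h)^4\}\le Cm|h|_*^4,\qquad \tau^{-2}\le1+C(\sigma+\sigma^2). \tag{6}$$

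*If $R\subset S$ and $r=\|\beta_R\|$, then*

$$\|h_R\|^2\le\{\lambda^{-1}+C(r+r^2)\}\,|h|_*^2. \tag{7}$$

*Proof* Let $q(z)=\min\{v(\sigma z),K\}\phi(z)/m$, where $\phi$ is the standard normal density. By independence of $\zeta$ and $z$, the first claim reduces to $\int z^4q\le C\tau^4$. By (4), $\ln(q/\phi)$ is $L\sigma$-Lipschitz, so

$$\frac{\exp(-L\sigma|t|)}{E\exp(L\sigma|z|)}\le\frac{q(t)}{\phi(t)}\le\frac{\exp(L\sigma|t|)}{E\exp(-L\sigma|z|)}.$$

For $\sigma\le\sigma_0$, this gives $\int z^4q\le C$ and $\tau^{-2}\le1+C\sigma$, and (6) follows.

For $\sigma>\sigma_0$, the density $q$ is log-concave. By Borell's lemma [17], $\int z^4q\le C(\int z^2q)^2$ for every log-concave density. On $[-1,1]$, the function $\ln q$ varies by at most $L+1$ over any interval of length $1/\sigma$. Hence $q\le C\sigma$ there, and $\tau\ge c/\sigma$. This proves (6).

Let $f$ be a unit vector supported on $R$. Since $\Sigma^{-1/2}u=\beta/\sigma$, the Cauchy–Schwarz inequality gives

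$$(f^{\mathrm T}h)^2\le|h|_*^2\{f^{\mathrm T}\Sigma^{-1}f+(\tau^{-2}-1)(f^{\mathrm T}\beta)^2/\sigma^2\}.$$

Now use (6) and $|f^{\mathrm T}\beta|\le r\le\sigma/\sqrt\lambda$. ∎

Fix $0<\delta\le1/10$. By Proposition 2.1, there is a power of two $K_0=K_0(\delta)\ge2$ such that, for $K\ge K_0$ and every $\eta$,

$$(1-\delta)w\le B''\le2w,\qquad E_\eta e^2\le(1+\delta)w.$$

Call a nonrandom sequence of caps *admissible* if $K\ge K_0$ and $I/(Ks)\to\infty$. Define

$$D(\gamma,\gamma')=\langle B'(X\gamma)-B'(X\gamma'),\,X(\gamma-\gamma')\rangle.$$

Since $0<B''\le2K$,

$$\|B'(X\gamma)-B'(X\gamma')\|^2\le2K\,D(\gamma,\gamma'). \tag{8}$$

This inequality is the purpose of the cap. It bounds the size of a residual by the same quantity $D$ that bounds the relevant scores from below.

**Proposition 3.2** *There is $d=d(\delta)>0$ such that the following hold with high probability for admissible caps.*

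(i) *For all $\gamma$ and all $\gamma'$ with $|\gamma'-\beta|_*\le d$,*

$$D(\gamma,\gamma')\ge(1-4\delta)\,I\,|\gamma-\gamma'|_*\min\{|\gamma-\gamma'|_*,d\}.$$

(ii) *If $v$ is log-concave and $K=K_0$, then for all $T\subsetneq S$ and all $\gamma$ supported on $T$,*

$$D(\gamma,\beta)\ge(c_\delta I-C_\delta s\ln n)\,\|\beta_{S\setminus T}\|^2.$$

*Proof* (i) Let $\varphi$ be Lipschitz with $\varphi(0)=0$, and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [18, Theorem 4.12] give

$$\begin{aligned}
E\sup_{|h|_*\le1}\Big|\sum_iw_i\varphi(x_i^{\mathrm T}h)-nE\{w\varphi(x^{\mathrm T}h)\}\Big|
&\le4\,\mathrm{Lip}(\varphi)\,E\sup_{|h|_*\le1}\Big|\sum_i\epsilon_iw_ix_i^{\mathrm T}h\Big|\\
&\le4\,\mathrm{Lip}(\varphi)\big[nE\{w^2(z^2/\tau^2+\|\zeta\|^2)\}\big]^{1/2}.
\end{aligned}$$

The last expression is at most $4\,\mathrm{Lip}(\varphi)\sqrt{KIs}=o(I)$. We apply this to $\varphi(t)=|t|$ and to $\varphi(t)=\min(t^2,\Lambda)\ge t^2-t^4/\Lambda$, where $\Lambda$ is a constant. By (4) and (6), uniformly in $|h|_*=1$ and $|f|_*\le2d$,

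$$\begin{aligned}
\sum_iB''(\eta_i+x_i^{\mathrm T}f)(x_i^{\mathrm T}h)^2
&\ge(1-\delta)\sum_iw_i\exp(-L|x_i^{\mathrm T}f|)(x_i^{\mathrm T}h)^2\\
&\ge(1-\delta)\sum_iw_i\big[\min\{(x_i^{\mathrm T}h)^2,\Lambda\}-L\Lambda|x_i^{\mathrm T}f|\big]\\
&\ge(1-\delta)I\{1-C/\Lambda-2L\Lambda d-o_P(1)\}.
\end{aligned}$$

With $\Lambda=C/\delta$ and $d=\delta/(2L\Lambda)$, this is at least $(1-4\delta)I$ with high probability. Integrate over the part of the segment from $\gamma'$ to $\gamma$ that lies within distance $d$ of $\gamma'$. This proves (i).

(ii) For a class of sets with growth function $\Pi$, Vapnik's relative deviation inequality [19] states that

$$P\big\{\exists A:\ P(A)-P_n(A)>t\sqrt{P(A)}\big\}\le4\Pi(2n)\exp(-nt^2/4),$$

where $P_n$ is the empirical measure. For intersections of at most three half-spaces in $\mathbb R^s$, we have $\Pi(2n)\le(2n+1)^{3(s+1)}$. So with high probability all such sets satisfy

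$$nP_n(A)\ge nP(A)/2-Cs\ln n. \tag{9}$$

We work on this event.

Put $\eta'=x^{\mathrm T}\gamma$ and $\varrho^2=\min_tE(\eta-t\eta')^2$. Then $\lambda\|\beta_{S\setminus T}\|^2\le\varrho^2\le\sigma^2$. If $\gamma\ne0$, write $\eta'=\alpha\eta+\alpha'z'$, where $\alpha'>0$ and $z'$ is a standard normal linear function of $x$ that is independent of $\eta$. The definition of $\varrho$ gives $\alpha'\ge|\alpha|\varrho$. If $\gamma=0$, take $\alpha=0$ and omit the condition on $z'$ below.

Let $c_0=\min\{1,v(0)\}$. For $0<l<c_0$, the set $H_l=\{v\ge l\}$ is an interval around zero. Let $\Gamma_i$ be the segment between $\eta_i$ and $\eta_i'$, and let $|\cdot|$ denote length. Since $B''\ge\frac12\min(v,c_0)$,

$$D(\gamma,\beta)\ge\frac12\int_0^{c_0}\sum_i|\Gamma_i|\,|\Gamma_i\cap H_l|\,dl. \tag{10}$$

Fix $l$. Reflecting if necessary, suppose that the positive side of $H_l$ is the longer one. Let $t$ be the smaller of its length and $\sigma$. Then $[0,t]\subset H_l$ and $P(\eta\in H_l)\le t/\sigma$. Put $\bar t=\max(t,\varrho)\le\sigma$, and define a set $A$ as follows.

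- If $\alpha\le1$, let $A=\{\bar t/2\le\eta\le\bar t,\ z'\le-1\}$. On $A$ we have $\eta'\le\alpha\eta-|\alpha|\varrho\le(\eta-\varrho)_+$, so $\Gamma\supset[(\eta-\varrho)_+,\eta]$.
- If $\alpha>1$, let $A=\{-\varrho\le\eta\le t/2,\ z'\ge2\}$. On $A$ we have $\eta'\ge\eta+2\varrho$, so $\Gamma\supset[\eta_+,\eta_++\varrho]$.

In both cases $P(A)\ge c\bar t/\sigma$. On $A$ we also have $|\Gamma|\ge\varrho/2$ and $|\Gamma\cap H_l|\ge\min(t,\varrho)/2$. By (9), the sum in (10) is at least

$$\varrho^2(cnt/\sigma-Cs\ln n)\ge\varrho^2\{cnP(\eta\in H_l)-Cs\ln n\}.$$

Integrate over $l$ and use $\min(v,c_0)\ge c_0w/K_0$. Since $D\ge0$, this proves (ii). ∎

Now let $e=g(y)-B'(X\beta)\in\mathbb R^n$ and $\Xi=\sup_{|h|_*\le1}\langle e,Xh\rangle$. The coordinatewise bound below uses rotational invariance, as in Zhao, Sur and Candès [20].

**Proposition 3.3** *For admissible caps, $\Xi^2=O_P(sI)$. With high probability, $\widehat\beta_T$ exists for every $T\subset S$, and the fit $\widehat\beta$ on $T=S$ satisfies*

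$$|\widehat\beta-\beta|_*\le d,\qquad \max(\|e\|^2,\|\rho_S\|^2)\le(1+2\delta)I.$$

*If also $\theta^2I\to\infty$, then with high probability*

$$|\widehat\beta_j-\beta_j|\le\delta|\beta_j|/2+C\sqrt{\ln n/I}\quad\text{for all }j\in S. \tag{11}$$

*Proof* We have $E\|e\|^2\le(1+\delta)I$ and $\mathrm{Var}(\|e\|^2)\le CKI=o(I^2)$. Hence $\|e\|^2\le\{1+\delta+o_P(1)\}I$. Next,

$$\Xi^2=\tau^{-2}\Big(\sum_ie_iz_i\Big)^2+\Big\|\sum_ie_i\zeta_i\Big\|^2.$$

The first term has mean at most $2I$. Given all $(z_i,y_i)$, the second is distributed as $\|e\|^2\chi^2_{s-1}$. Thus $\Xi^2=O_P(sI)$, and $\Xi^2\le CI(s+\ln n)$ with high probability.

For $h=\gamma-\beta$, we have $h^{\mathrm T}\nabla l_K(\gamma)=\langle e,Xh\rangle-D(\gamma,\beta)$. By Proposition 3.2(i) and $\Xi=o_P(I)$, this is at most $-Id|h|_*/4$ whenever $|h|_*\ge d$. So $l_K\to-\infty$ at infinity in $\mathbb R^S$, all the fits exist, and $|\widehat\beta-\beta|_*\le d$.

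From now on let $h=\widehat\beta-\beta$. The score equation gives $I|h|_*^2/2\le D(\widehat\beta,\beta)\le\Xi|h|_*$. Therefore $|h|_*\le2\Xi/I$ and $D(\widehat\beta,\beta)=O_P(s)$. By (8), $\|\rho_S-e\|^2=O_P(Ks)=o_P(I)$, which gives the bound on $\rho_S$.

For (11), write $h_j=(h_\parallel/\sigma)\beta_j+(\Sigma^{-1/2}h_\perp)_j$. By (6) and $\sigma^2\ge\lambda s\theta^2$,

$$\frac{|h_\parallel|}\sigma\le\frac{|h|_*}{\sigma\tau}\le C(1+\sigma^{-1})|h|_*=O_P\Big(\sqrt{s/I}+\frac1{\theta\sqrt I}\Big)=o_P(1).$$

If $s=1$, then $h_\perp=0$. Otherwise, apply a common orthogonal map of $u^\perp$ to all $\zeta_i$. This preserves the law of the data and applies the same map to $h_\perp$, since the maximizer is almost surely unique when it exists. Thus, given its length, $h_\perp$ is uniform on a sphere in $u^\perp$. Admissibility gives $s\le n$ for large $n$. The spherical tail bound and a union bound now give, with high probability,

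$$\max_j(\Sigma^{-1/2}h_\perp)_j^2\le C\,\frac{s+\ln n}{I}\min\Big(1,\frac{\ln n}s\Big)\le\frac{C\ln n}I.$$

This proves (11). ∎

**Theorem 3.4** (Selection consistency) *Assume* (4) *and* A1–A3. *For every $\varepsilon>0$ there is $M$, depending only on $\varepsilon,b,\lambda,a,\sigma_0$, with the following property. Suppose that for all large $n$ some nonrandom $K\in[1,2^G]$ satisfies*

$$\lambda^2(1-a)^2\theta^2I(K)\ge(2+\varepsilon)\ln p+M\ln n,\qquad I(K)\ge MKs\ln p. \tag{12}$$

*Then*

$$P(T_s=S\text{ and the CSLasso stops at }T_s)\to1.$$

*In particular, this holds if $2^{-G}\le s\theta^2\le1$ and* (2) *holds with a sufficiently large constant.*

Since $\theta$ is only a lower bound on the coefficients, it can always be decreased to satisfy $s\theta^2\le1$.

*Proof* We choose $\delta$ small in terms of $\varepsilon$, and then choose $M$ large. Let $K_1$ be the smallest power of two that is at least $\max(K,K_0)$. For large $n$, both $K_0$ and $K_1$ lie in $\mathcal K$, and

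$$\frac{I(K_0)}{K_0}\ge\frac{I(K_1)}{K_1}\ge\frac{Ms\ln p}{2K_0}. \tag{13}$$

So both caps are admissible, and $s=o(n)$. We first show that with high probability

$$(1-a)Z^*(T)>\ell_n\quad\text{for all }T\subsetneq S,\qquad\text{where }Z^*(T)=\max_{j\in S}Z_j(T). \tag{14}$$

We work on the events of Propositions 3.2 and 3.3, which do not depend on $T$. Put $R=S\setminus T$, $k=|R|$ and $r=\|\beta_R\|$. Choose $r_0=r_0(\delta)>0$ such that $2\sqrt\lambda\,r_0\le d$ and the factor in (7) is at most $\{(1-\delta)\lambda\}^{-1}$ for $r\le r_0$.

*Case 1: $r\le r_0$.* Use the cap $K_1$. For large $M$, (11) and (12) give $|\widehat\beta_j-\beta_j|\le\delta|\beta_j|$ on $S$. Hence $\widehat r=(\sum_{j\in R}\widehat\beta_j^2)^{1/2}$ satisfies

$$(1-\delta)\theta\sqrt k\le\widehat r\le2r.$$

Let $h=\widehat\beta-\widehat\beta_T$ and $D=D(\widehat\beta_T,\widehat\beta)$. By (7), $|h|_*^2\ge(1-\delta)\lambda\widehat r^{\,2}$. Also $d^2\ge\lambda\widehat r^{\,2}$. Proposition 3.2(i) therefore gives

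$$D\ge(1-5\delta)\lambda I\widehat r^{\,2}.$$

The score equations on $S$ and on $T$ give

$$D=\langle\rho_T-\rho_S,Xh\rangle=\sum_{j\in R}\widehat\beta_jX_j^{\mathrm T}\rho_T\le\sqrt k\,\widehat r\max_{j\in R}|X_j^{\mathrm T}\rho_T|.$$

By (8), $\|\rho_T\|\le\sqrt{(1+2\delta)I}+\sqrt{2K_1D}$. Combining these bounds,

$$\frac1{Z^*(T)}\le\sqrt k\,\widehat r\left\{\frac{\sqrt{(1+2\delta)I}}D+\sqrt{\frac{2K_1}D}\right\}\le\frac{1+C\delta}{\lambda\theta\sqrt I}+\sqrt{\frac{4K_1s}{\lambda I}}.$$

If $M\ge4+2\varepsilon$, then (12), (13) and $\ell_n^2\le6\ln p$ imply

$$\frac{\ell_n}{Z^*(T)}\le\frac{(1-a)(1+C\delta)}{\sqrt{1+\varepsilon/2}}+7\sqrt{\frac{K_0}{\lambda M}}.$$

This is less than $1-a$ when $\delta$ is small and $M$ is large.

*Case 2: $r>r_0$.* Use the cap $K_0$. Let $h=\beta-\widehat\beta_T$ and $D=D(\widehat\beta_T,\beta)$. By (7), $|h|_*\ge c_\delta$. Proposition 3.2(i) then gives $D\ge c_\delta I|h|_*$, and hence $D\ge c_\delta I$.

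We also have $D\ge c_\delta Ir^2$. If $\sigma\le\sigma_0$, this holds because $r$ is bounded. Otherwise it follows from Proposition 3.2(ii) and (13) when $M$ is large.

Since $\Xi=o_P(I)$, with high probability all such $T$ satisfy

$$\sum_{j\in R}\beta_jX_j^{\mathrm T}\rho_T=\langle\rho_T,Xh\rangle=D+\langle e,Xh\rangle\ge D/2.$$

Moreover, $\|\rho_T\|\le\|e\|+\sqrt{2K_0D}\le C_\delta\sqrt D$. Therefore

$$Z^*(T)\ge\frac{c_\delta\sqrt D}{r\sqrt s}\ge c_\delta\sqrt{I/s}\ge c_\delta\sqrt{M\ln p}.$$

The constants do not depend on $M$, so (14) follows for large $M$.

*Irrelevant features.* Following [5, 7], run the selection rule for $s$ steps using only the columns in $S$, without stopping. This auxiliary path has at most $(s+1)G$ residual vectors, and they are functions of $(X_S,y)$.

The response depends on the features only through $x_S$. So, given $(X_S,y)$, the entries of $X_j-X_Sa_j$ are independent and satisfy the bound in A2. Hence

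$$|(X_j-X_Sa_j)^{\mathrm T}\rho|\le\ell_n\|\rho\|$$

for all $j\notin S$ and all these residuals $\rho$, except with probability at most

$$2p(s+1)G\exp(-\ell_n^2/2)=2(s+1)G/n^2\to0.$$

On this event, every set $T$ on the auxiliary path satisfies

$$\max_{j\notin S}Z_j(T)\le aZ^*(T)+\ell_n.$$

If $T\ne S$, then (14) shows that the right side is less than $Z^*(T)$, and that $Z^*(T)>\ell_n$. By induction, the CSLasso follows the auxiliary path and does not stop early. At $T=S$ we have $Z^*(S)=0$, so it stops.

For the last assertion, take $K=1/(s\theta^2)$. Then $\theta^2I(K)=I(K)/(Ks)=\mathcal J$. ∎

We next bound the performance of all selectors. Let $\Theta(s,\theta,\sigma)$ be the set of $\beta$ with $\|\beta\|=\sigma$ and exactly $s$ nonzero entries, each of magnitude at least $\theta$. The proof combines the Fano argument for linear regression [21] with an inequality of Efroimovich [22].

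**Theorem 3.5** (Lower bound) *Assume* (4), *$x\sim N(0,\mathrm{Id}_p)$, $2\le s<p$ and $s\theta^2\le\sigma^2$. Every selector $\widehat S$ satisfies*

$$\sup_{\beta\in\Theta(s,\theta,\sigma)}P_\beta(\widehat S\ne S)\ge1-\frac{\mathcal H+\ln2}{\ln(p/s)}$$

*with $\mathcal H=n\theta^2Ev(\eta)/2$. If $s\theta^2\le1$, the bound also holds with*

$$\mathcal H=C\,\frac ns\,E\ln\{1+s\theta^2v(\eta)\},$$

*where $C$ depends only on $L$.*

*Proof* Put $k=s-1$ and $r=\theta\sqrt k$. Let $\beta_1=\sqrt{\sigma^2-r^2}\ge\theta$. Put the value $\theta$ on a uniformly chosen $k$-subset $R$ of $\{2,\dots,p\}$, and zero elsewhere. For each $R$ we have $\eta=t+rz$, where $t$ is the contribution of the first feature and $z$ is an independent standard normal variable.

Condition on $t$. The posterior density of $z$ given $y$ has logarithmic derivative $-z+r\{y-b'(t+rz)\}$. Its mean square is $1+r^2\bar v(t)$, where $\bar v(t)=E_z\,v(t+rz)$. Stam's inequality [23] says that a density on $\mathbb R$ with location Fisher information $F$ has entropy at least $\frac12\{1+\ln(2\pi/F)\}$. Apply it to the posterior and use Jensen's inequality. The mutual information between $z$ and $y$, given $t$, is then at most

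$$\tfrac12\ln\{1+r^2\bar v(t)\}.$$

Take as reference law the one in which $x\sim N(0,\mathrm{Id}_p)$ and $y$ has natural parameter $t+rz'$, with $z'$ an independent standard normal variable. This law does not depend on $R$. For each $R$, the Kullback–Leibler divergence of one observation from it is the conditional mutual information just bounded. Thus the mutual information between $R$ and the sample is at most

$$\frac n2E\ln\{1+r^2\bar v(t)\}\le\frac{nk\theta^2}2Ev(\eta). \tag{15}$$

If $r\le1$, then (4) gives $\bar v(t)\le Cv(t)$. By (4) and concavity of the logarithm,

$$\ln\{1+r^2v(t+rz)\}\ge\exp(-L|z|)\ln\{1+r^2v(t)\}.$$

So the left side of (15) is also at most $CnE\ln\{1+s\theta^2v(\eta)\}$. Apply Fano's inequality, using $\ln\binom{p-1}k\ge k\ln(p/s)$ and $k\ge s/2$. ∎

For comparison with the setting of [1], we record a version for fixed designs. Its proof is a standard perturbation argument, and we do not claim that it is optimal.

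Use a single cap $K\ge K_0(1/10)$. For $T\subset S$, suppose that $El_K$ has a maximizer $\beta_T^\circ$ on $T$, and let $\rho_T^\circ=B'(X\beta)-B'(X\beta_T^\circ)$. Let $W(\gamma)$ be the diagonal matrix with entries $\min\{v(x_i^{\mathrm T}\gamma),K\}$. The first two conditions below correspond to C1 and C3 of [1]. The scale $I$ need not be of order $n$.

**Theorem 3.6** (Fixed designs) *Assume* (4). *Suppose that for fixed $a<1$ and $\lambda>0$, and for some sequence $I>0$:*

(i) *$\max_{j\notin S}|X_j^{\mathrm T}\rho_T^\circ|\le a\max_{j\in S}|X_j^{\mathrm T}\rho_T^\circ|$ for all $T\subsetneq S$;*

(ii) *$\lambda_{\min}(X_S^{\mathrm T}W(\gamma)X_S)\ge\lambda I$ and $\max_jX_j^{\mathrm T}W(\gamma)X_j\le I$ on a convex subset of $\mathbb R^S$ containing the ball of radius $\theta$ around each $\beta_T^\circ$, including $T=S$;*

(iii) *$K\max_{i,j}x_{ij}^2\ln p\le I$ and $\theta^2I/(s+\ln p)\to\infty$.*

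*Then the path, run without stopping, satisfies $P(T_s=S)\to1$.*

*Proof* Proposition 2.1, Chernoff's bound and (ii)–(iii) give

$$\|X_S^{\mathrm T}e\|=O_P(\sqrt{sI}),\qquad \|X^{\mathrm T}e\|_\infty=O_P(\sqrt{I\ln p}).$$

Both are $o_P(\theta I)$. By strong concavity on the balls in (ii), with high probability all fits exist and $h=\widehat\beta_T-\beta_T^\circ$ satisfies $\|h\|\le2\|X_S^{\mathrm T}e\|/(\lambda I)$.

Let $\overline W$ be the average of $\mathrm{diag}\,B''(X\gamma)$ over the segment from $\beta_T^\circ$ to $\widehat\beta_T$. Then $\rho_T-\rho_T^\circ=e-\overline WXh$ and $h^{\mathrm T}X^{\mathrm T}\overline WXh=\langle e,Xh\rangle$. The Cauchy–Schwarz inequality gives $|X_j^{\mathrm T}\overline WXh|\le C\|X_S^{\mathrm T}e\|$. Hence

$$\max_{T\subset S}\|X^{\mathrm T}(\rho_T-\rho_T^\circ)\|_\infty=o_P(\theta I).$$

On the other hand, with $R=S\setminus T\neq\emptyset$,

$$\sum_{j\in R}\beta_jX_j^{\mathrm T}\rho_T^\circ=D(\beta,\beta_T^\circ)\ge\lambda I\|\beta_R\|^2/2.$$

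So $\max_{j\in R}|X_j^{\mathrm T}\rho_T^\circ|\ge\lambda\theta I/2$. By (i), with high probability a relevant feature is selected at every $T\subsetneq S$. ∎

## 4 Study of Three Models

In this section $x\sim N(0,\mathrm{Id}_p)$, so that $\lambda=1$ and $a=0$. We take $G=\lceil\ln^2n\rceil$ and assume

$$\ln n=o(\ln p),\qquad 2\le s\le n,\qquad s\theta^2\le\min(1,\sigma^2),\qquad \theta\ge n^{-O(1)}.$$

A selector is *consistent* if its error probability tends to zero uniformly over $\Theta(s,\theta,\sigma)$. Theorem 3.4 gives this uniformity because it applies along every sequence of parameters.

We say that *the Fisher threshold is exact* if both of the following hold for every $\varepsilon>0$:

- The CSLasso is consistent when $n\theta^2Ev(\eta)\ge(2+\varepsilon)\ln p$.
- No selector is consistent when $n\theta^2Ev(\eta)\le(2-\varepsilon)\ln p$.

The second statement always holds, by Theorem 3.5.

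### 4.1 Linear Regression

Here $v=1$. Taking $K=1$ in (12) shows that the Fisher threshold is exact whenever $s\ln p=o(n)$. This complements the analysis of [7], which concerns $s\theta^2\to\infty$.

### 4.2 Logistic Regression

Here $v\le1/4$ and $Ev(\eta)\asymp(1+\sigma)^{-1}$, so $\mathcal J=n\theta^2Ev(\eta)$. By Theorems 3.4 and 3.5, the ordinary sequential lasso path is consistent at the optimal order

$$n\theta^2\asymp(1+\sigma)\ln p.$$

Taking $K=1$ shows that the Fisher threshold is exact if $(1+\sigma)s\ln p=o(n)$.

### 4.3 Poisson Regression

Here $v(\eta)=\exp(\eta)$ and $Ev(\eta)=\exp(\sigma^2/2)$.

**Theorem 4.1** *In the Poisson model the following hold.*

(i) *Suppose that $\sigma^2=O\{1+\ln(1/(s\theta^2))\}$. There are constants $c,C>0$ such that the CSLasso is consistent if $\mathcal J\ge C\ln p$, and no selector is consistent if $\mathcal J\le c\ln p$.*

(ii) *If $\sqrt{2\ln\{n/(s\ln p)\}}-\sigma\to\infty$, then the Fisher threshold is exact. That is, the critical signal strength is*

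$$\theta^2=2\exp(-\sigma^2/2)\,\frac{\ln p}n.$$

(iii) *Let $\ln p=n^{\kappa+o(1)}$, $s=n^{\omega+o(1)}$, $\sigma^2=2\nu\ln n$ and $\theta=n^{-\tau_1}$, where $\kappa,\nu>0$, $\omega\ge0$, $\kappa+\omega<1$ and $\tau_1>\omega/2$. Define $\tau^*$ by* (3). *If $\tau_1<\tau^*$, the CSLasso is consistent. If $\tau_1>\tau^*$, the worst-case error probability of every selector tends to one.*

*Proof* Put $t=\sigma^{-1}\ln\{1/(s\theta^2)\}\ge0$, and let $\Phi$ be the standard normal distribution function.

(i) We use $\ln(1+u)\le\min(1,u)+(\ln u)_+$ and the normal tail bound $E(z-t)_+\le\min(1,1/t)P(z>t)$. Since $P(z>t)\le s\mathcal J/n$,

$$\frac nsE\ln\{1+s\theta^2v(\eta)\}\le\mathcal J\{1+\sigma\min(1,1/t)\}. \tag{16}$$

The last factor is bounded by assumption. Apply Theorems 3.4 and 3.5.

(ii) Define $u_n\to\infty$ by $\sigma+2u_n=\sqrt{2\ln\{n/(s\ln p)\}}$. Take $K=\exp(\sigma^2+\sigma u_n)$, which lies in $[1,n^2]$. Then

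$$I(K)\ge nE[v(\eta)1\{v(\eta)\le K\}]=n\exp(\sigma^2/2)\Phi(u_n).$$

Consequently $I(K)\sim nEv(\eta)$, and

$$\frac{I(K)}{Ks\ln p}\ge\frac12\exp\Big\{\frac{(\sigma+2u_n)^2-(\sigma+u_n)^2}2\Big\}\to\infty.$$

So above the Fisher threshold, (12) holds with $\varepsilon/2$ in place of $\varepsilon$.

(iii) Direct integration gives

$$s\mathcal J/n=\Phi(-t)+s\theta^2\exp(\sigma^2/2)\Phi(t-\sigma).$$

Put $u=2\tau_1-\omega>0$. Normal tail estimates yield

$$\frac{\mathcal J}{\ln p}=n^{1-\kappa-\omega-\psi(u)+o(1)},\qquad \psi(u)=\begin{cases}u^2/(4\nu),&u\le2\nu,\\ u-\nu,&u\ge2\nu.\end{cases}$$

The function $\psi$ is strictly increasing, and $\psi(2\tau^*-\omega)=1-\kappa-\omega$. Hence $\mathcal J/\ln p$ tends to infinity if $\tau_1<\tau^*$, and to zero if $\tau_1>\tau^*$. The last factor in (16) is bounded, so Theorems 3.4 and 3.5 complete the proof. ∎

For example, let $s$ be fixed, $\ln p=\sqrt n$ and $\sigma^2=4\ln n$. The critical signal strength is $n^{-1+o(1)}$. The usual scale $\sqrt{\ln p/n}$ is $n^{-1/4}$, while the ordinary Fisher information would suggest $n^{-5/4}$.

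The next result shows that the cap is needed. Without it, a large coefficient norm causes failure even if all the nonzero coefficients are large.

**Theorem 4.2** *In the Poisson model, let $\ln p=n^{\kappa+o(1)}$ with $0<\kappa<1$, and let $\sigma^2=2\nu\ln n$ with*

$$\nu>\begin{cases}(1-\sqrt{\kappa/2})^2,&\kappa\le1/2,\\(1-\kappa)/2,&\kappa\ge1/2.\end{cases}$$

*For every $\beta$ with $\|\beta\|=\sigma$ and at most $n$ nonzero entries, the first feature selected by the uncapped sequential lasso is irrelevant with high probability.*

*Proof* The first step maximizes $|X_j^{\mathrm T}\rho|$, where $\rho=y-\mathbf 1$. The irrelevant columns are independent of $\rho$. So with high probability,

$$\max_{j\notin S}|X_j^{\mathrm T}\rho|\ge\sqrt{\ln p}\,\|\rho\|,\qquad \max_{j\in S}|X_j^{\mathrm T}\rho|\le3\sqrt{\ln n}\,\|\rho\|_1.$$

It suffices to show that $\|\rho\|_1^2/\|\rho\|^2=O_P(n^{\kappa'})$ for some $\kappa'<\kappa$.

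Put $\mu_i=\exp(\eta_i)$. Since $E\mu_i=n^\nu$, we have $\|\rho\|_1=O_P(n^{1+\nu})$. If $\nu\ge1$, then $E(\sum_i\mu_i)^{1/\sqrt\nu}\le nE\mu_1^{1/\sqrt\nu}=n^2$, which improves this to $\|\rho\|_1=O_P(n^{2\sqrt\nu})$.

For $0<q<1$, count the indices with $\eta_i\ge\sigma\sqrt{2q\ln n}$ and $y_i\ge\mu_i/2$. This count is binomial with mean $n^{1-q+o(1)}$. Thus with high probability

$$\|\rho\|^2\ge n^{1-q+4\sqrt{\nu q}-o(1)}.$$

Take $q=4\nu$ if $\nu<1/4$, and take $q$ close to one otherwise. The ratio is then $O_P(n^{\kappa'})$ for every $\kappa'>1-2\nu$ in the first case, and for every $\kappa'>2(1-\sqrt\nu)_+^2$ in the second. The assumption on $\nu$ makes the applicable bound smaller than $\kappa$. ∎

The conclusion is unchanged if the scores are divided by $\|X_j\|$ or $\|X_j\|^2$, because $\|X_j\|^2/n\to1$ in probability, uniformly in $j$.

## 5 Summary and Conclusions

We have proved the conclusion of [1, Theorem 3.2], together with correct stopping, for a capped sequential lasso under an explicit condition on the truncated Fisher information. The result allows $\ln p$ up to order $n$. In the linear, logistic and Poisson models it allows an arbitrary coefficient norm. For independent Gaussian features, the procedure attains the minimax exponent (3) on both sides of the Poisson phase transition, and the exact constant below it.

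The optimality results require Gaussian features. The fixed-design version retains a noiseless form of C1 and has an extra term $s$ in its signal condition. For Poisson regression outside the range of Theorem 4.1(i), the upper and lower bounds may differ by the factor in (16), and we have not closed that gap.
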